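# The Disparate Impact of DP-SGD at the End of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) can cost some groups more accuracy than others. Tran, Dinh and Fioretto explained this with an approximate decomposition of a group's expected loss after one iteration. This paper proves a decomposition for the whole run. It allows hard clipping, arbitrary mini-batches and non-convex losses, and it has an explicit remainder whose leading term is sharp. For regularized convex generalized linear models, the remainder does not grow with the dimension or the number of iterations. The decomposition contains a drift term that is invisible in one step and can be the dominant source of unfairness. It also shows that the Hessian trace can rank the groups in the wrong order. Finally, it yields a dimension-free excessive risk gap of order $1/(n\epsilon)^2$ for Lipschitz generalized linear models, which is optimal among all private mechanisms up to logarithmic factors.

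## 1 Introduction

Models trained on personal data are expected to protect the individuals in the data and to serve different groups comparably well. These aims can conflict: the accuracy lost to DP-SGD [1] often falls unevenly across groups [2].

The standard explanation is due to Tran, Dinh and Fioretto [3]. Their main theorem [3, Theorem 2] approximates a group's expected loss after one iteration by a non-private term, a clipping term, and a noise term proportional to the trace of the group's Hessian. It has no error bound, and it does not describe the model that is eventually released. Esipova et al. [4] point out that the final excessive risk cannot be attributed to these per-iteration terms. *The question is what replaces them at the end of training.*

This paper answers that question. Its contributions are as follows:

1. It extends the one-step clipping criterion of [3] to non-convex losses, a case left open there, and weakens its hypothesis in the convex case (Theorem 1).
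2. As its main result, it decomposes each group's final loss into clipping, noise and drift terms, with a non-asymptotic remainder (Theorem 2).
3. It shows that the final noise term is governed by leverage, and that the Hessian trace can misrank groups by an arbitrary factor (Corollary 1 and Example 1).
4. It shows that the drift can make the gap linear in the noise level, and that the leading term of the remainder cannot be improved (Theorem 3).
5. It gives a tuning of DP-SGD whose gap is minimax optimal in $n\epsilon$, up to logarithms (Theorem 4).

## 2 Related work

The closest work falls into three lines. The first studies a single iteration. Following [3], Esipova et al. [4] split the clipping term into magnitude and direction errors. Both analyses are second-order approximations.

The second bounds the disparity of the final model. Mangold et al. [5] control classification fairness measures through the distance between the private and the optimal parameters. For Lipschitz, strongly convex problems, this route bounds the excessive risk gap by $\tilde O(\sqrt d/(n\epsilon))$. Xu and Chen [6] treat two-layer ReLU networks on a specific data distribution. Their upper bound on a group's loss is linear in the noise level and their lower bound is quadratic. Neither work identifies the leading term of a group's risk.

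The third studies the dynamics without reference to groups. Koloskova et al. [7] bound the clipping bias. Song et al. [8] prove dimension-independent guarantees for generalized linear models (GLMs) and show that clipping preserves their convex structure, a fact used below. Compagnoni et al. [9] model DP-SGD by stochastic differential equations and compute stationary laws for quadratics. For smooth, strongly convex SGD, Dieuleveut et al. [10] derive the stationary covariance and a bias proportional to the step size. Zhang et al. [11] show that the bias of nonsmooth contractive recursions can scale as the square root of the step size. The drift term below is the counterpart of these two biases.

This paper uses the classical idea of expanding around the noise-free path [12]. What it adds is one finite-time formula, with an error bound, that covers the smooth and nonsmooth regimes together and does not assume contraction.

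## 3 Preliminaries

Two datasets of size $n$ are adjacent if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

The paper uses one accounting result [13]. Releasing $T$ adaptively chosen queries of $L_2$ sensitivity $\Delta$, each with noise $\mathcal N(0,s^2I)$, is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP for $\varrho=T\Delta^2/(2s^2)$.

Norms are Euclidean or operator norms. The letter $c$ denotes an absolute constant that may change between lines, and $\operatorname{avg}$ denotes an average over an index set.

## 4 Problem settings and goals

Record $i$ of the dataset $D$ has a twice continuously differentiable loss $\ell_i:\mathbb R^d\to\mathbb R$. Group $a$ holds a subset $D_a$, which is a fraction $p_a$ of the data. Write $\mathcal L$ and $\mathcal L_a$ for the average losses over $D$ and $D_a$. Let $\theta^*$ minimize $\mathcal L+\frac\lambda2\|\theta\|^2$, where $\lambda\ge0$.

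**Fairness.** As in [3], a private model $\tilde\theta$ has excessive risks and excessive risk gap
$$R_a=\mathbb E\mathcal L_a(\tilde\theta)-\mathcal L_a(\theta^*),\qquad R=\mathbb E\mathcal L(\tilde\theta)-\mathcal L(\theta^*),\qquad \xi_a=|R_a-R|.$$
Including the penalty in the losses would not change $\xi_a$.

**Algorithm.** Let $\pi_C(v)=v\min(1,C/\|v\|)$. For $S\subseteq D$, put $g_S=\operatorname{avg}_{i\in S}\nabla\ell_i$ and $\bar g_S=\operatorname{avg}_{i\in S}\pi_C(\nabla\ell_i)$. With $\gamma=1-\eta\lambda\in[0,1]$ and nonempty batches $B_t$, DP-SGD is
$$\theta_{t+1}=M_t(\theta_t)+\eta s_tZ_t,\qquad M_t(\theta)=\gamma\theta-\eta\,\bar g_{B_t}(\theta),\qquad s_t=C\sigma/|B_t|,$$
where the $Z_t$ are independent standard Gaussian vectors. It releases $\theta_T$.

Two reference paths use the same batches and the same $\theta_0$. The path $\bar\theta_t$ has clipping but no noise, and the path $\theta^\circ_t$ has neither. The batches are treated as fixed. Any sampling scheme independent of the noise is covered by conditioning on the batches and averaging.

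**Assumption 1.** For some $r\in(0,\infty]$, on each closed ball of radius $r$ around $\bar\theta_0,\dots,\bar\theta_T$, every $\nabla^2\ell_i$ has norm at most $\beta$ and is $\rho$-Lipschitz. Moreover, $|\ell_i(\bar\theta_T+u)-\ell_i(\bar\theta_T)|\le K_0(\|u\|+\|u\|^2)$ for all $u$.

Fix orthogonal projections $P_i$ with $\ell_i(\theta)=\ell_i(P_i\theta)$. The choice $P_i=I$ always works, but lower rank gives better bounds. The one-hidden-layer tanh classifier of [3] satisfies Assumption 1. With $m$ hidden units and $k$ classes it admits rank at most $m(k+1)$, whatever the input dimension.

Some results concern the following special case, in which $r=\infty$ and $P_i$ projects onto $X_i$.

**Assumption 2 (convex GLM).** The losses are $\ell_i(\theta)=\phi_i(\langle X_i,\theta\rangle)$, where $\|X_i\|\le1$, $0\le\phi_i''\le\beta$ and $\phi_i''$ is $\rho$-Lipschitz. Also, $\eta(\beta+\lambda)\le1$.

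Appendix A contains the proofs.

## 5 Warm up: one step without convexity

The exact cost of clipping to group $a$ is $R_a^{\rm clip}=\mathcal L_a(\bar\theta_T)-\mathcal L_a(\theta^\circ_T)$. The first result compares this cost between two groups after one step.

**Theorem 1.** *Let $T=1$, $\lambda=0$, and let $D$ consist of two groups $a,b$. Suppose $\nabla(\mathcal L_a-\mathcal L_b)$ is $\beta'$-Lipschitz. Evaluate all gradients at $\theta_0$, and put $\nu=\eta\beta'/2$ and $C'=C+\|g_{B_0}-g_D\|$. Then $R_a^{\rm clip}>R_b^{\rm clip}$ if*
$$p_a(1-\nu p_a)\|g_{D_a}\|>(1+\nu p_a)\,C'+(1+\nu p_ap_b)\|g_{D_b}\|.\tag{1}$$

Under the convexity and step size assumptions of [3, Theorem 3], one can take $\nu=1/2$. The condition of that theorem has the same left side, and its right side is $\frac52C+(1+p_b+p_b^2/2)\|g_{D_b}\|$. For full batches, (1) is therefore strictly weaker. It also needs neither convexity nor a Taylor approximation.

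## 6 Gradient perturbation: the whole run

Noise injected at one step is transported by all later steps, and it changes the gradients those steps compute. The following quantities capture both effects. All of them can be computed from the reference paths.

**Transport.** Set $D\pi_C(v)=I$ for $\|v\|\le C$, and $D\pi_C(v)=\frac C{\|v\|}\big(I-\frac{vv^\top}{\|v\|^2}\big)$ otherwise. Put $J_i=D\pi_C(\nabla\ell_i)\nabla^2\ell_i$ and
$$A_t=\gamma I-\eta\operatorname{avg}_{i\in B_t}J_i(\bar\theta_t),\qquad \Phi_{t,j}=A_{t-1}\cdots A_{j+1},\qquad \Sigma_t=\eta^2\sum_{j<t}s_j^2\,\Phi_{t,j}\Phi_{t,j}^\top,$$
with $\Phi_{t,t-1}=I$. Define $\hat\Phi_{t,j}$ in the same way from $\hat A_t=\gamma I-\eta\hat H_t$, where $\hat H_t$ is the mean of the batch Hessian over the segment $[\theta^\circ_t,\bar\theta_t]$.

**Forces.** The gradient removed by clipping, and the shift of the mean clipped gradient caused by earlier noise, are
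$$\mathbf e_t=g_{B_t}(\bar\theta_t)-\bar g_{B_t}(\bar\theta_t),\qquad \mu_t=\mathbb E_{U\sim\mathcal N(0,\Sigma_t)}\,\bar g_{B_t}(\bar\theta_t+U)-\bar g_{B_t}(\bar\theta_t).$$

**Small parameters.** Let $\tau>0$ be any upper bound on $\operatorname{Tr}(P_i\Sigma_t)$ over all $i$ and $t\le T$. It bounds the noise variance seen by one record. Let $m_{i,t}=\big|\|\nabla\ell_i(\bar\theta_t)\|-C\big|$ be that record's distance to the clipping threshold, and put
$$\omega_{i,t}=\Big(\rho+\frac{\beta^2}C\Big)\sqrt\tau+\beta\min\Big(1,\frac{\beta^2\tau}{m_{i,t}^2}\Big),\qquad \omega_t=\operatorname{avg}_{i\in B_t}\omega_{i,t},\qquad \Lambda=\max_{t\le T}\ \eta\sum_{j=1}^{t-1}w_{t,j}\,\omega_j .$$
Here $w_{t,j}=\|\Phi_{t,j}\|$. Under Assumption 2, its upper bound $w_{t,j}=\gamma^{t-1-j}$ is used instead.

**Theorem 2.** *Let Assumption 1 hold. Let $g_a$ and $H_a$ be the gradient and Hessian of $\mathcal L_a$ at $\bar\theta_T$, and let $\hat g_a$ be the mean of $\nabla\mathcal L_a$ over $[\theta^\circ_T,\bar\theta_T]$. For every $T\ge1$ and every group $a$,*
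$$\mathbb E\mathcal L_a(\theta_T)=\underbrace{\mathcal L_a(\theta^\circ_T)}_{\text{non-private}}+\underbrace{\eta\sum_{t<T}\langle\hat g_a,\hat\Phi_{T,t}\mathbf e_t\rangle}_{R_a^{\rm clip}}+\underbrace{\tfrac12\operatorname{Tr}(H_a\Sigma_T)}_{R_a^{\rm noise}}+\underbrace{\Big(-\eta\sum_{t<T}\langle g_a,\Phi_{T,t}\mu_t\rangle\Big)}_{R_a^{\rm drift}}+\ \mathcal E_a,$$
*where*
$$|\mathcal E_a|\le c\Big(\|g_a\|\sqrt\tau\,\Lambda^2+\beta\tau(\Lambda+\Lambda^2)+\rho\,\tau^{3/2}+\zeta\Big).\tag{2}$$
*Under Assumption 2, $\zeta=0$. In general, $\zeta=K\sqrt{nT}\exp(-h^2/8)$, where $h=\min\{\frac13\Lambda^{-1/3},\,r/(2\sqrt\tau)\}$ and $K$ is the explicit factor (7).*

For $T=1$, both $\Lambda$ and the drift vanish. The noise term becomes $\frac12\eta^2s_0^2\operatorname{Tr}(H_a)$, and expanding to second order at $\theta_0$ recovers [3, Theorem 2], where the batch size is absorbed into $\sigma$.

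For general $T$, the noise term is at most $\beta\tau/2$ and the drift is at most $c\|g_a\|\sqrt\tau\Lambda$ in absolute value. The remainder gains a further factor of $\Lambda$ or $\sqrt\tau$. For fixed data and batches with no gradient exactly at the threshold, the two terms are $O(\sigma^2)$ and the remainder is $O(\sigma^3)$.

Under Assumption 2 with $\lambda>0$, one may take $\tau=\eta\max_ts_t^2/\lambda$, and then $\Lambda\le\max_t\omega_t/\lambda$. *The remainder then has no explicit dependence on $T$, $d$ or the size of the group.* It can be small even when $\|\theta_T-\bar\theta_T\|$ is large. With full batches, the sums have closed forms.

**Corollary 1.** *Let Assumption 2 hold with $\lambda>0$ and $B_t=D$. Put $s=C\sigma/n$ and $\tau=\eta s^2/\lambda$. Let $\theta_C$ be the fixed point of $M_t$, and evaluate $g_a,H_a,\mathbf e,\omega$ and the following quantities there:*
$$H=\lambda I+\nabla^2\mathcal L,\qquad \bar H=\lambda I+\frac1n\sum_{i:\|\nabla\ell_i\|\le C}\nabla^2\ell_i,\qquad \Sigma=\eta s^2(2\bar H-\eta\bar H^2)^{-1}.$$
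*Let $\mu=\mathbb E_{U\sim\mathcal N(0,\Sigma)}\,\bar g_D(\theta_C+U)-\bar g_D(\theta_C)$. Then*
$$R_a=\big[\mathcal L_a(\theta_C)-\mathcal L_a(\theta^*)\big]+\tfrac12\operatorname{Tr}(H_a\Sigma)-\langle g_a,\bar H^{-1}\mu\rangle+\mathcal E_a+O(T\gamma^{T-1}).$$
*Here $\mathcal E_a$ obeys (2) with $\Lambda=\omega/\lambda$ and $\zeta=0$. The constant in the last term is bounded by a polynomial in $\beta,1/\lambda,\tau,\omega,\|g_a\|$ and $\|\theta_0-\theta_C\|$. The bracket differs from $\langle g_a,H^{-1}\mathbf e\rangle$ by at most $(\beta+\rho\|g_a\|/\lambda)\|\mathbf e\|^2/(2\lambda^2)$.*

## 7 Why does noise hurt some groups more?

Since $0\prec\eta\bar H\preceq I$, the noise term of Corollary 1 lies between $\eta s^2/4$ and $\eta s^2/2$ times
$$\operatorname{Tr}(H_a\bar H^{-1})=\operatorname{avg}_{i\in D_a}\ \phi_i''\,X_i^\top\bar H^{-1}X_i .$$
This is the group's average leverage relative to the unclipped records. Later iterations remove noise quickly in directions that many records constrain, and slowly in the others. Clipped records do not help to remove it.

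After one step, the group with the larger Hessian trace has the larger noise term [3, Theorem 4]. This ordering need not survive training.

**Example 1.** Let $\ell_i=\frac12\langle X_i,\theta\rangle^2$ on $\mathbb R^2$, with full batches, $\theta_0=0$ and $\eta\le1/2$. Group $a$ is a fraction $p$ of the data and has $X_i=(\alpha,0)$, where $0<\alpha<1$. Group $b$ has $X_i=(0,1)$. Take $\lambda=p\alpha^2$.

Both reference paths stay at $\theta^*=0$, where all gradients vanish. Theorem 2 gives $R_z=\frac12\operatorname{Tr}(H_z\Sigma_T)+O(\tau^{3/2})$ for $z\in\{a,b\}$. The leverage of $a$ is $1/(2p)$, and that of $b$ is at most $1/(1-p)$. Letting $n\to\infty$ and then $T\to\infty$,
$$\lim\frac{R_a}{R_b}\ge\frac{1-p}{4p},\qquad\text{whereas}\qquad\frac{\operatorname{Tr}H_a}{\operatorname{Tr}H_b}=\alpha^2 .$$

*A small group with distinctive features can have an arbitrarily smaller Hessian trace and input norm, and still an arbitrarily larger excessive risk.*

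## 8 Why does clipping amplify noise?

Consider a record whose gradient norm is close to $C$. Noise that would enlarge the gradient is cut off, while noise that shrinks it takes full effect. On average the record pulls on the model less than it would without noise. The vector $\mu_t$ measures this loss, along with the smooth effect of third derivatives.

The drift is linear in $g_a$. At an unregularized optimum the group gradients average to zero, so the drift moves risk between groups while leaving the population risk unchanged. The next result shows that it can dominate everything else.

**Theorem 3.** *Let $d=1$, $\ell_i=\frac12(\theta-Y_i)^2$, $C=\lambda=1$, $\theta_0=0$ and $B_t=D$. Group $a$ is a fraction $p\le1/3$ of the data and has $Y_i=1$. The other records have $Y_i=-p/(1-p)$. Let $\eta\le1/2$, $\eta T\ge2$ and $\tau=\eta\sigma^2/n^2$. Then both groups have $R^{\rm clip}=0$ and the same $R^{\rm noise}$, but*
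$$0\le R\le\frac\tau2,\qquad \xi_a\ge\frac{p\sqrt\tau}{14}-\frac\tau2 .$$
*If $\eta=1/2$, then also $\mathcal E_a\ge p^2\sqrt\tau/29-c\tau$, while $\|g_a\|=1$ and $\Lambda\le p+3\sqrt\tau$.*

Fix $\eta T$ and $\delta$, and calibrate $\sigma$ as in Theorem 4 below. The gap is then at least of order $1/(n\epsilon)$ for large $n\epsilon$, although the population pays only $O(1/(n\epsilon)^2)$. *Equalizing the clipping and noise terms across groups does not make DP-SGD fair.* The last claim shows that the term $\|g_a\|\sqrt\tau\Lambda^2$ in (2) is attained, up to a constant, for every $p$ as $\tau\to0$.

## 9 Mitigation solution

The previous section suggests keeping gradient norms away from the threshold. For Lipschitz losses this can be guaranteed in advance, without group labels, and it gives the optimal rate.

**Theorem 4.** *Let $\lambda>0$, $\epsilon\le1$, $n\epsilon\ge3$ and $0<\delta\le\epsilon/40$.*

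*(i) Let Assumption 2 hold with $|\phi_i'|\le G$. Run DP-SGD with $B_t=D$, $\theta_0=0$, $C=2G$, $T=\lceil2\log(n\epsilon)/(\eta\lambda)\rceil$ and $\sigma^2=18T\log(1/\delta)/\epsilon^2$. It is $(\epsilon,\delta)$-DP, and for every nonempty $D_a\subseteq D$,*
$$\max(|R_a|,\xi_a)\le c\Big(\lambda+\beta+\frac{G\rho+\beta^2}{\lambda}\Big)\frac{G^2\log(n\epsilon)\log(1/\delta)}{\lambda^2n^2\epsilon^2}.$$

*(ii) Let $4$ divide $n$. For every $(\epsilon,\delta)$-DP mechanism there is a dataset of this kind, with $d=1$, $G=2$, $\beta=\rho=1$ and two equal groups, on which*
$$\xi_a\ge\frac1{2000\,(1+\lambda)^2n^2\epsilon^2}.$$

On this class, part (i) improves the $\tilde O(\sqrt d/(n\epsilon))$ bound obtained from parameter distance [5] quadratically in $n\epsilon$, and it removes the dimension. The same order in $n\epsilon$ appears in the approximation for output perturbation in [3, Theorem 1]. Part (ii) shows that no mechanism has a better worst-case rate, even with access to group labels. In particular, pure fairness ($\xi_a=0$) cannot be guaranteed on all datasets.

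## 10 Limitations and conclusions

This paper replaced the one-step approximation of a group's loss under DP-SGD by a decomposition of its final loss with a controlled remainder. The decomposition identifies leverage and noise-induced drift as causes of disparate impact.

Several limitations remain. Theorem 2 needs a locally Lipschitz Hessian, which excludes ReLU networks. It is informative only when $\Lambda$ and $\tau$ are small, and along an unstable non-convex path they can grow exponentially with $T$. Corollary 1 and Theorem 4(i) use full batches. The two bounds of Theorem 4 match in $n\epsilon$ up to logarithms, but not in $\lambda$. Finally, the results are theoretical and concern expected empirical loss, so they do not replace the high-probability classification guarantees of [5].

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] E. Bagdasaryan, O. Poursaeed, V. Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS, 2019.

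[3] C. Tran, M. H. Dinh, F. Fioretto. Differentially private empirical risk minimization under the fairness lens. NeurIPS, 2021.

[4] M. S. Esipova, A. A. Ghomi, Y. Luo, J. C. Cresswell. Disparate impact in differential privacy from gradient misalignment. ICLR, 2023.

[5] P. Mangold, M. Perrot, A. Bellet, M. Tommasi. Differential privacy has bounded impact on fairness in classification. ICML, 2023.

[6] R. Xu, K. Chen. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

[7] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML, 2023.

[8] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[9] E. Monzio Compagnoni, A. Stanghellini, R. Islamov, A. Lucchi, A. Koloskova. Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226, 2026.

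[10] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics, 2020.

[11] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

[12] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[13] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

## A Missing proofs

### A.1 Proof of Theorem 1

Write $B=B_0$, $\mathbf e=g_B-\bar g_B$, $x=p_a\|g_{D_a}\|$ and $m=p_b\|g_{D_b}\|+C'$. Then
$$\|\mathbf e-p_ag_{D_a}\|\le m,\qquad \|g_B\|+\|\bar g_B\|\le x+m.$$
Condition (1) rearranges to $x-m-p_a\|g_{D_b}\|>\nu p_a(x+m)$. In particular $x>m$, so $\mathbf e\ne0$. Squaring the first inequality and using the AM–GM inequality,
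$$2\langle p_ag_{D_a},\mathbf e\rangle\ge\|\mathbf e\|^2+x^2-m^2\ge2\|\mathbf e\|\sqrt{x^2-m^2}\ge2\|\mathbf e\|(x-m).$$
Integrating $\nabla(\mathcal L_a-\mathcal L_b)$ from $\theta_0-\eta g_B$ to $\theta_0-\eta\bar g_B$ gives
$$\begin{aligned}R_a^{\rm clip}-R_b^{\rm clip}&\ge\eta\langle g_{D_a}-g_{D_b},\mathbf e\rangle-\eta\nu(\|g_B\|+\|\bar g_B\|)\|\mathbf e\|\\&\ge\frac{\eta\|\mathbf e\|}{p_a}\big[x-m-p_a\|g_{D_b}\|-\nu p_a(x+m)\big]>0.\qquad\square\end{aligned}$$

### A.2 Proof of Theorem 2

Let $\Delta_t=\theta_t-\bar\theta_t$. Define $U_0=0$ and $U_{t+1}=A_tU_t+\eta s_tZ_t$, so that $U_t\sim\mathcal N(0,\Sigma_t)$. Put $W_t=\Delta_t-U_t$ and
$$N_t(u)=\bar g_{B_t}(\bar\theta_t+u)-\bar g_{B_t}(\bar\theta_t)-\operatorname{avg}_{i\in B_t}J_i(\bar\theta_t)u .$$
Then $\mathbb EN_t(U_t)=\mu_t$ and $M_t(\bar\theta_t+u)-M_t(\bar\theta_t)=A_tu-\eta N_t(u)$. Since $\Delta_0=0$,
$$W_t=-\eta\sum_{j=1}^{t-1}\Phi_{t,j}N_j(\Delta_j).\tag{3}$$

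The variable $\|P_iU_t\|^2/\tau$ is a combination of squared standard Gaussians with nonnegative weights summing to at most one. Jensen's inequality therefore gives
$$\mathbb E\exp\big(\|P_iU_t\|^2/(4\tau)\big)\le\sqrt2.\tag{4}$$
In particular, each fixed moment of $S_{i,t}=1+\|P_iU_t\|/\sqrt\tau$ is bounded by an absolute constant.

The proof rests on two lemmas. The first controls $N_t$ across the clipping threshold.

**Lemma 1.** *If $\max(\|P_iu\|,\|P_iv\|)\le z_i\le r$ for all $i\in B_t$, then*
$$\|N_t(u)-N_t(v)\|\le2\operatorname{avg}_{i\in B_t}\ \omega_{i,t}\max(1,z_i^2/\tau)\,\|P_i(u-v)\|.$$

*Proof.* The $i$-th summand of $N_t(u)$ depends only on $P_iu$. It suffices to show that it is $2\omega_{i,t}\max(1,z_i^2/\tau)$-Lipschitz on the ball of radius $z_i$.

Suppose $m_{i,t}\le\beta z_i$. The map $\pi_C$ is a projection onto a convex set, so it is 1-Lipschitz. Also $\|J_i\|\le\beta$. The summand is thus $2\beta$-Lipschitz. This suffices, because here $\min(1,\beta^2\tau/m_{i,t}^2)\max(1,z_i^2/\tau)\ge1$.

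Suppose $m_{i,t}>\beta z_i$. Then $\|\nabla\ell_i\|$ stays strictly on one side of $C$ throughout the ball. The summand is differentiable there, with derivative $J_i(\bar\theta_t+u)-J_i(\bar\theta_t)$. Below the threshold, $D\pi_C$ is constant. For $x,y$ above it, with unit directions $\hat x,\hat y$,
$$\|D\pi_C(x)-D\pi_C(y)\|\le\Big|\frac C{\|x\|}-\frac C{\|y\|}\Big|+\|\hat x\hat x^\top-\hat y\hat y^\top\|\le\frac{2\|x-y\|}C.$$
The last step uses $\|\hat x\hat x^\top-\hat y\hat y^\top\|\le\|\hat x-\hat y\|=\|\pi_C(x)-\pi_C(y)\|/C$. The derivative therefore has norm at most $(\rho+2\beta^2/C)z_i$. Finally, $z_i\le\sqrt\tau\max(1,z_i^2/\tau)$. $\square$

The second lemma shows that $U_t$ approximates $\Delta_t$. From here on, $z_{i,t}=\|P_iU_t\|+\|W_t\|$.

**Lemma 2.** *There is an event $\mathcal G$, on which $z_{i,t}\le r$ for all $i$ and $t\le T$, such that*
$$\max_{t\le T}\|W_t\mathbf 1_{\mathcal G}\|_{L^3}\le c\sqrt\tau\Lambda,\qquad \Pr(\mathcal G^c)\le\sqrt2\,nT\exp(-h^2/4).$$
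*Under Assumption 2, $\mathcal G$ is the whole space. Otherwise, it is empty whenever $\Lambda>1$.*

*Proof.* By Minkowski's inequality and (4), the moment bound follows once it is shown that, on $\mathcal G$,
$$\|W_t\|\le2\sqrt\tau\,\eta\sum_{j=1}^{t-1}w_{t,j}\operatorname{avg}_{i\in B_j}\omega_{i,j}S_{i,j}^3.\tag{5}$$

*General case.* If $h<1$, which includes the case $\Lambda>1$, take $\mathcal G=\emptyset$. This is allowed because $\sqrt2\exp(-1/4)>1$.

Otherwise, let $\mathcal G$ be the event that $\|P_iU_t\|\le h\sqrt\tau$ for all $i$ and $1\le t\le T$. The probability bound follows from (4), Markov's inequality and a union bound.

On $\mathcal G$, induction shows that $\|W_t\|\le\sqrt\tau$. Indeed, $W_0=W_1=0$. If the claim holds for all $j<t$, then $z_{i,j}\le2h\sqrt\tau\le r$ for those $j$. Equation (3) and Lemma 1 with $v=0$ then give $\|W_t\|\le16h^3\Lambda\sqrt\tau\le\sqrt\tau$.

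It follows that $z_{i,j}\le\min(r,\sqrt\tau S_{i,j})$ on $\mathcal G$ for all $j\le T$. A second application of Lemma 1 to (3) gives (5).

*Under Assumption 2.* As observed in [8], $\pi_C(\nabla\ell_i(\theta))=\chi_i(\langle X_i,\theta\rangle)X_i$, where $\chi_i$ is $\phi_i'$ truncated at $\pm C/\|X_i\|$. The function $\chi_i$ is nondecreasing and $\beta$-Lipschitz. Hence
$$M_t(\theta)-M_t(\theta')=\big(\gamma I-\eta\operatorname{avg}_{i\in B_t}\alpha_iX_iX_i^\top\big)(\theta-\theta')$$
for some $\alpha_i\in[0,\beta]$. This symmetric matrix has eigenvalues in $[0,\gamma]$, so $M_t$ is $\gamma$-Lipschitz. The matrix $A_t$ has the same form, with $\alpha_i=\phi_i''$ for unclipped records and $\alpha_i=0$ for clipped ones. Thus $\|\Phi_{t,j}\|\le\gamma^{t-1-j}$.

Now
$$W_{t+1}=M_t(\bar\theta_t+\Delta_t)-M_t(\bar\theta_t+U_t)-\eta N_t(U_t),$$
so $\|W_{t+1}\|\le\gamma\|W_t\|+\eta\|N_t(U_t)\|$. Unrolling this and applying Lemma 1 gives (5) everywhere. $\square$

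*Proof of Theorem 2.* There are four steps.

**1. The clipping term.** By the definitions of $\hat A_t$ and $\mathbf e_t$,
$$\bar\theta_{t+1}-\theta^\circ_{t+1}=\hat A_t(\bar\theta_t-\theta^\circ_t)+\eta\mathbf e_t .$$
Therefore $\mathcal L_a(\bar\theta_T)-\mathcal L_a(\theta^\circ_T)=\langle\hat g_a,\bar\theta_T-\theta^\circ_T\rangle$ equals the stated sum exactly.

**2. The noise and drift terms.** Define
$$V=-\eta\sum_{j=1}^{T-1}\Phi_{T,j}N_j(U_j),\qquad Q=\langle g_a,U_T+V\rangle+\tfrac12U_T^\top H_aU_T .$$
Since $\mu_0=0$, one has $\mathbb EQ=R_a^{\rm drift}+R_a^{\rm noise}$. Hence $\mathcal E_a=\mathbb E\,\Xi$, where $\Xi=\mathcal L_a(\theta_T)-\mathcal L_a(\bar\theta_T)-Q$.

**3. The error on $\mathcal G$.** Suppose first that $\Lambda\le1$. Lemma 2 and (4) give $\|z_{i,t}\mathbf 1_{\mathcal G}\|_{L^3}\le c\sqrt\tau$. Expanding each $\ell_i$ at $\bar\theta_T$ along $P_i\Delta_T$ shows that, on $\mathcal G$,
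$$|\Xi|\le\|g_a\|\,\|W_T-V\|+\operatorname{avg}_{i\in D_a}\Big(\beta\|W_T\|z_{i,T}+\frac\rho6z_{i,T}^3\Big).\tag{6}$$
The average contributes at most $c(\beta\tau\Lambda+\rho\tau^{3/2})$ to $\mathbb E|\Xi|\mathbf 1_{\mathcal G}$. For the first term, (3) and Lemma 1 with $u=\Delta_j$ and $v=U_j$ give
$$\|W_T-V\|\le2\eta\sum_{j=1}^{T-1}w_{T,j}\operatorname{avg}_{i\in B_j}\omega_{i,j}\max(1,z_{i,j}^2/\tau)\,\|W_j\|.$$
By Hölder's inequality with exponents $3/2$ and $3$,
$$\mathbb E\big[\max(1,z_{i,j}^2/\tau)\|W_j\|\mathbf 1_{\mathcal G}\big]\le c\sqrt\tau\Lambda.$$
Thus the first term of (6) contributes at most $c\|g_a\|\sqrt\tau\Lambda^2$.

If $\Lambda>1$, then $\mathcal G$ is empty unless Assumption 2 holds. In that case, global smoothness gives
$$|\Xi|\le\|g_a\|(\|W_T\|+\|V\|)+\beta\operatorname{avg}_{i\in D_a}z_{i,T}^2 .$$
By Lemma 1, $\|V\|$ also satisfies the bound (5) for $t=T$. So $\mathbb E|\Xi|\le c(\|g_a\|\sqrt\tau\Lambda+\beta\tau\Lambda^2)$, which is within (2).

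**4. The error off $\mathcal G$.** There is none under Assumption 2. In general,
$$\Delta_T=\eta\sum_{t<T}\gamma^{T-1-t}\big(s_tZ_t-\bar g_{B_t}(\theta_t)+\bar g_{B_t}(\bar\theta_t)\big).$$
Clipped gradients have norm at most $C$, and $\eta^2s_t^2\operatorname{Tr}P_i\le\operatorname{Tr}(P_i\Sigma_{t+1})\le\tau$. Hence both $P_i\Delta_T$ and $P_iU_T$ have $L^4$ norm at most $cK_1$, where $K_1=C\eta T+\sqrt{T\tau}$.

Also, $\|N_j(U_j)\|_{L^2}\le2C+\beta\sqrt\tau$. Each $\nabla\ell_i(\bar\theta_T)$ lies in the range of $P_i$ and has norm at most $K_0$. The growth condition of Assumption 1 now gives $\|\Xi\|_{L^2}\le cK$, where
$$K=K_0\Big(K_1+K_1^2+(C+\beta\sqrt\tau)\,\eta\sum_{j<T}\|\Phi_{T,j}\|\Big)+\beta\tau.\tag{7}$$
By the Cauchy–Schwarz inequality and Lemma 2, $\mathbb E|\Xi|\mathbf 1_{\mathcal G^c}\le c\zeta$. $\square$

### A.3 Proof of Corollary 1

The map $M_t$ does not depend on $t$ and is a $\gamma$-contraction, so $\theta_C$ exists and is unique.

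First take $\theta_0=\theta_C$. Then $\bar\theta_t=\theta_C$ and $A_t=A=I-\eta\bar H$. Moreover,
$$\Sigma=\eta^2s^2(I-A^2)^{-1}\preceq\tau I,\qquad 0\preceq\Sigma-\Sigma_t=A^t\Sigma A^t\preceq\gamma^{2t}\tau I.$$
Replacing $\Sigma_T$ by $\Sigma$ thus changes the noise term by at most $\beta\tau\gamma^{2T}/2$.

A sample of $\mathcal N(0,\Sigma)$ can be written as $U_t$ plus an independent $\mathcal N(0,\Sigma-\Sigma_t)$ vector. This gives $\|\mu_t-\mu\|\le\beta\sqrt\tau\gamma^t$, and in particular $\|\mu\|\le\beta\sqrt\tau$. Since $\eta\sum_{t<T}A^{T-1-t}=\bar H^{-1}(I-A^T)$,
$$\Big\|\eta\sum_{t<T}A^{T-1-t}\mu_t-\bar H^{-1}\mu\Big\|\le\beta\sqrt\tau\big(\eta T\gamma^{T-1}+\gamma^T/\lambda\big).$$
Theorem 2, with $\Lambda\le\omega/\lambda$, now gives the expansion.

A run from any other $\theta_0$ with the same noise ends within $q=\gamma^T\|\theta_0-\theta_C\|$ of this one. By Lemma 2, the run from $\theta_C$ satisfies $\mathbb E\|\nabla\mathcal L_a(\theta_T)\|\le\|g_a\|+c\beta\sqrt\tau(1+\Lambda)$. The expected losses of the two runs differ by at most $q$ times this bound, plus $\beta q^2/2$.

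For the last claim, let $u=\theta_C-\theta^*$. Because $\bar g_D(\theta_C)=-\lambda\theta_C$, the regularized objective has gradient $\mathbf e$ at $\theta_C$. Strong convexity gives $\|u\|\le\|\mathbf e\|/\lambda$. Taylor's theorem gives
$$\|\mathbf e-Hu\|\le\tfrac\rho2\|u\|^2,\qquad|\mathcal L_a(\theta_C)-\mathcal L_a(\theta^*)-\langle g_a,u\rangle|\le\tfrac\beta2\|u\|^2.$$
Combining these with $\|H^{-1}\|\le1/\lambda$ proves the claim. $\square$

### A.4 Proof of Theorem 3

The labels have mean zero, and no gradient at $0$ exceeds $C$. So $\theta^*=\bar\theta_t=\theta_t^\circ=0$. All Hessians equal $1$, and
$$g_a=-1,\qquad A_t=1-2\eta,\qquad R=\tfrac12\mathbb E\theta_T^2,\qquad R_a-R=-\mathbb E\theta_T.$$
Records outside $D_a$ have $m_{i,t}\ge1/2$. With $\beta=1$ and $\rho=0$, this gives $\Lambda\le p+3\sqrt\tau$.

Write $x_-=\max(-x,0)$, $s=\sigma/n$ and $F(\theta)=\theta+\bar g_D(\theta)$. On $[-\frac12,\frac12]$, $F$ agrees with $F_0(\theta)=2\theta+p\,\theta_-$. Both functions have slopes in $[1,2]$, so
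$$|F(\theta)-F_0(\theta)|\le\max(|\theta|-\tfrac12,0)\le\theta^2/2 .$$
Let $\vartheta_0=0$ and $\vartheta_{t+1}=\vartheta_t-\eta F_0(\vartheta_t)+\eta sZ_t$. Both noise-free update maps fix $0$ and are $(1-\eta)$-Lipschitz. Hence $\mathbb E\theta_t^2\le\tau$ and $\mathbb E\vartheta_t^2\le\tau$, which proves the bound on $R$. Furthermore,
$$|\theta_{t+1}-\vartheta_{t+1}|\le(1-\eta)|\theta_t-\vartheta_t|+\eta\vartheta_t^2/2,$$
so $\mathbb E|\theta_T-\vartheta_T|\le\tau/2$.

Unrolling the recursion gives
$$\vartheta_t=U_t-\eta p\sum_{j<t}(1-2\eta)^{t-1-j}(\vartheta_j)_-\ \le\ U_t .$$
For $j\ge T/2$, one has $\operatorname{Var}U_j\ge\frac\tau4(1-e^{-4})$. There are $\lfloor T/2\rfloor\ge T/3$ such indices below $T$, so their weights $\eta(1-2\eta)^{T-1-j}$ sum to at least $\frac12(1-e^{-4/3})$. Since $\mathbb E(\vartheta_j)_-\ge\mathbb E(U_j)_-=\sqrt{\operatorname{Var}U_j/(2\pi)}$,
$$-\mathbb E\vartheta_T\ge p\,\frac{1-e^{-4/3}}2\sqrt{\frac{(1-e^{-4})\tau}{8\pi}}\ge\frac{p\sqrt\tau}{14}.$$
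This proves the bound on $\xi_a$.

Now let $\eta=1/2$, so that $T\ge4$ and $A_t=0$. Then $\vartheta_t=U_t-\frac p2(\vartheta_{t-1})_-$, where $U_t\sim\mathcal N(0,\tau/2)$ is independent of $\vartheta_{t-1}$. Up to errors of at most $c\tau$,
$$R_a=\tfrac p2\mathbb E(\vartheta_{T-1})_-,\qquad R_a^{\rm drift}=\tfrac12\mu_{T-1}=\tfrac p2\mathbb E(U_{T-1})_-,\qquad R_a^{\rm noise}=0.$$
For $x\ge0$, one has $(U-x)_--U_-\ge x\mathbf 1_{U<0}$. By independence,
$$\mathcal E_a\ge\frac{p^2}8\,\mathbb E(\vartheta_{T-2})_--c\tau\ge\frac{p^2}8\sqrt{\frac\tau{4\pi}}-c\tau\ge\frac{p^2\sqrt\tau}{29}-c\tau.\qquad\square$$

### A.5 Proof of Theorem 4

**(i)** The query $\bar g_D$ has sensitivity $2C/n$. The accounting result of Section 3 applies with $\varrho=2T/\sigma^2=\epsilon^2/(9\log(1/\delta))$. Since $\varrho+2\epsilon/3\le\epsilon$, the algorithm is $(\epsilon,\delta)$-DP.

Because $\eta T\le3\log(n\epsilon)/\lambda$, one may take
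$$\tau=\frac{\eta C^2\sigma^2}{\lambda n^2}\le\frac{c\,G^2\log(n\epsilon)\log(1/\delta)}{\lambda^2n^2\epsilon^2}.$$
Every $m_{i,t}$ is at least $G$. Using $\min(1,x^2)\le x$ for $x\ge0$ gives $\Lambda\le(\rho+2\beta^2/G)\sqrt\tau/\lambda$.

The function $\mathcal L_a$ is $G$-Lipschitz, and smoothness gives $|\mathbb E\mathcal L_a(\bar\theta_T+U_T)-\mathcal L_a(\bar\theta_T)|\le\beta\tau/2$. By Lemma 2,
$$|\mathbb E\mathcal L_a(\theta_T)-\mathcal L_a(\bar\theta_T)|\le G\,\mathbb E\|W_T\|+\frac{\beta\tau}2\le c\Big(\beta+\frac{G\rho+\beta^2}\lambda\Big)\tau .$$
No gradient is ever clipped, so $\theta_C=\theta^*$, and $\|\theta^*\|\le G/\lambda$. Hence
$$|\mathcal L_a(\bar\theta_T)-\mathcal L_a(\theta^*)|\le\gamma^TG^2/\lambda\le G^2/(\lambda n^2\epsilon^2).$$
These bounds hold for every nonempty subset of $D$, including $D$ itself. They therefore bound $|R_a|$, $|R|$ and $\xi_a$.

**(ii)** The proof is a standard two-point argument, applied to datasets on which $R_a-R$ is the mean of a nonnegative function. Use the loss
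$$\ell(\theta)=\log\cosh(X\theta)-YX\theta+\log2,\qquad X\in\{0,1\},\quad Y\in[-1,1].$$
This is a logistic loss with soft labels, and it has the stated constants. All records of group $a$ have $X=1$. In group $b$, half have $X=1$ and half have $X=Y=0$.

Put $v=1/((1+\lambda)n\epsilon)\le1/3$. For $u\in\{0,v\}$, let $D^u$ have mean label $\tanh u+\lambda u$ in group $a$, and mean label $\tanh u+2\lambda u$ among the records of $b$ with $X=1$. Both means lie in $[0,1]$. Take all labels of $D^0$ to be zero. Then $D^v$ can be obtained by changing at most
$$\lceil(1+\lambda)vn/2\rceil+\lceil(1+2\lambda)vn/4\rceil\le1/\epsilon+2\le3/\epsilon$$
labels.

On $D^u$, both group gradients at $u$ equal $-\lambda u$, so $\theta^*=u$. Also, $\mathcal L_a-\mathcal L=\frac14(\log\cosh\theta-\theta\tanh u)$. Therefore
$$\xi_a=\tfrac14\,\mathbb E\,\psi_u(\tilde\theta),\qquad\psi_u(\theta)=\log\cosh\theta-\log\cosh u-(\theta-u)\tanh u .$$
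The function $\psi_u$ is convex, attains its minimum $0$ at $u$, and has second derivative at least $3/4$ on $[-\frac12,\frac12]$. Hence $\psi_u(\theta)\ge3v^2/32$ whenever $|\theta-u|\ge v/2$.

Let $S=\{\tilde\theta>v/2\}$. Iterating the definition of privacy at most $3/\epsilon$ times gives
$$\Pr\nolimits_{D^v}(S)\le e^3\Pr\nolimits_{D^0}(S)+\delta(e^3-1)/\epsilon\le e^3\Pr\nolimits_{D^0}(S)+\tfrac12 .$$
So one of $\Pr_{D^0}(S)$ and $\Pr_{D^v}(S^c)$ is at least $1/(2+2e^3)\ge1/43$. On the corresponding dataset,
$$\xi_a\ge\frac14\cdot\frac{3v^2}{32}\cdot\frac1{43}\ge\frac{v^2}{2000}.\qquad\square$$
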